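\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,fullpage}

\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\TT}{\mathcal T}
\newcommand{\VV}{\mathcal V}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\LDim}{LDim}
\DeclareMathOperator{\RepDim}{RepDim}
\DeclareMathOperator{\error}{error}
\DeclareMathOperator{\view}{view}
\DeclareMathOperator{\corr}{corr}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{0.93\textwidth}{#1}}\end{center}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
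\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Representation Dimension Does Not Characterize\\ Private Learning with a Large Privacy Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beimel, Nissim, and Stemmer showed that, at constant accuracy and confidence and for $\epsilon\le1$, the sample complexity of learning a class $\CC$ with $\epsilon$-differential privacy is of order $\RepDim(\CC)/\epsilon$. For larger $\epsilon$ the known lower bound is of order $\VC(\CC)+\RepDim(\CC)/\epsilon$, the cost of learning plus the cost of privacy. This bound is again tight once $\epsilon$ exceeds a constant multiple of $\RepDim(\CC)$.

We show that it is not tight in between: the two costs can multiply. For every large $L$ and every $k\ge L^2$ we construct a class, over a very large finite domain, with VC and Littlestone dimensions at most $L$ and representation dimension at most $k$. For every $\epsilon\ge L^2$, every $\epsilon$-private learner for this class, proper or not, needs $\Omega\big(L+Lk/(\epsilon\log^2L)\big)$ examples. Hence, up to logarithmic factors, the sample complexity can be the square of $\VC+\RepDim/\epsilon$, and the coefficient of $\RepDim$ can be $1/\sqrt\epsilon$ rather than $1/\epsilon$. We also give a learner for every finite class of Littlestone dimension at most $L$ and representation dimension at most $k$. It shows that, in the above range, our lower bound is optimal up to a factor of $O(\log^3L)$.
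\end{abstract}

\tableofcontents

\section{Introduction}

A private learner~\cite{KLNRS} is a PAC learner that is $\epsilon$-differentially private~\cite{DMNS} with respect to its sample. Fix the accuracy and the confidence, and let $m_\epsilon(\CC)$ be the number of examples that such a learner needs for a class $\CC$. Beimel, Nissim, and Stemmer~\cite{BNS} introduced the {\em representation dimension} $\RepDim(\CC)$ and proved that it determines $m_\epsilon(\CC)$. Every learner uses at least $(\RepDim(\CC)-O(1))/\epsilon$ examples, and a matching learner is obtained by running the exponential mechanism on a random set of $e^{O(\RepDim(\CC))}$ hypotheses.

This paper asks how far the characterization extends in $\epsilon$. The lower bound of~\cite{BNS} holds for every $\epsilon$. The upper bound is also stated there for every $\epsilon$, but its proof uses $\epsilon\le1$. It rules out overfitting by a union bound over the hypotheses, and this step takes about $\RepDim(\CC)$ examples however large $\epsilon$ is. Some correction is certainly needed for $\epsilon>1$, since even a non-private learner needs $\Omega(\VC(\CC))$ examples. The natural extension is therefore
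\begin{equation}\label{eq:guess}
m_\epsilon(\CC)\;\overset{?}{=}\;\Theta\Big(\VC(\CC)+\frac{\RepDim(\CC)}{\epsilon}\Big).
\end{equation}
There is good evidence for~\eqref{eq:guess}. Its right-hand side is a lower bound. It is attained for $\epsilon\le1$, and also when $\epsilon$ exceeds a constant multiple of $\RepDim(\CC)$ (Remark~\ref{rem:top}). Moreover, it becomes an upper bound for all $\epsilon$ if $\RepDim(\CC)$ is replaced by $\ln|\CC|$, the quantity that the representation dimension was designed to replace.

We show that~\eqref{eq:guess} is false, and that no additive term depending only on the VC dimension, the Littlestone dimension, and $\epsilon$ can repair it.

\subsection{Related Work}

The accuracy and the confidence are constants throughout this discussion.

Kasiviswanathan et al.~\cite{KLNRS} learn a finite class by applying the exponential mechanism~\cite{MT} to the class itself. Together with uniform convergence, their analysis gives
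\begin{equation}\label{eq:generic}
m_\epsilon(\CC)=O\big(\VC(\CC)+\ln|\CC|/\epsilon\big)\qquad\text{for every }\epsilon>0 .
\end{equation}
Beimel, Kasiviswanathan, and Nissim~\cite{BKN} showed that improper learners can do much better, which led to the characterization in~\cite{BNS}. Feldman and Xiao~\cite{FX} identified $\RepDim$, up to constants, with a one-way communication complexity. They deduced that it is at least of the order of the Littlestone dimension $\LDim$. They also showed that the class of lines in $\F_p^2$ has Littlestone dimension $2$ and representation dimension $\Theta(\log p)$. These lower bounds all go through $\RepDim$, so none of them exceeds the right-hand side of~\eqref{eq:guess}. We know of no earlier lower bound that does.

For approximate privacy, Ghazi et al.~\cite{GGKM} gave a learner with sample complexity polynomial in $\LDim$, and Lyu~\cite{Lyu} improved it. Moran and Yan~\cite{MY} recently obtained $O\big(\frac L\epsilon\log\frac L{\epsilon\delta}\big)$ examples for $(\epsilon,\delta)$-privacy and $\LDim=L$. Stemmer and Tsfadia~\cite{ST} showed that $\Omega(L\log L)$ examples can be necessary at constant VC dimension, for $\epsilon=1$ and polynomially small $\delta$. Since their bound concerns $\epsilon=1$, it too is $O(\RepDim)$. Our upper bound has the form that the bound of~\cite{MY} suggests for $\delta=e^{-\RepDim}$, and its proof adapts the irreducible classes of~\cite{GGKM} and the decomposition trees of~\cite{Lyu}. The main contribution of this paper is the lower bound.

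\subsection{Our Results}

Our main result (Theorem~\ref{thm:lower}) is that for every sufficiently large $L$ and every $k\ge L^2$ there is a finite class $\CC$ with $\VC(\CC)\le\LDim(\CC)\le L$ and $\RepDim(\CC)\le k$ such that
$$m_\epsilon(\CC)=\Omega\Big(L+\frac{L}{\log^2L}\cdot\frac k\epsilon\Big)\qquad\text{for every }\epsilon\ge L^2 .$$
The bound is unconditional and allows arbitrary hypotheses. It has three consequences.
\begin{itemize}
\item For $\epsilon=L^2$ and $k=L^3$, the right-hand side of~\eqref{eq:guess} is $O(L)$, while $\Omega(L^2/\log^2L)$ examples are needed.
\item For every large fixed $\epsilon$, take $L=\lfloor\sqrt\epsilon\rfloor$ and let $k$ grow. The Littlestone dimension stays bounded, and $\Omega\big(k/(\sqrt\epsilon\log^2\epsilon)\big)$ examples are needed. So there is no upper bound of the form $f(\VC,\LDim,\epsilon)+O(\RepDim/\epsilon^{0.51})$, for any function $f$.
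\item Two classes can agree in $\VC$, $\LDim$, and $\RepDim$ up to absolute constants, while their sample complexities differ by a factor of $\Omega(\sqrt\epsilon/\log^2\epsilon)$ (Corollary~\ref{cor:two}).
\end{itemize}
In the other direction (Theorem~\ref{thm:upper}), every finite class with $\LDim\le L$ and $\RepDim\le k$ can be learned from $O\big(L+L(k+L^2\log 2L)/\epsilon\big)$ examples. For $k,\epsilon\ge L^2$, the worst-case sample complexity is thus $L+Lk/\epsilon$, up to factors polylogarithmic in $L$.

\myparagraph{The construction.} Each example comes from one of $g\approx L$ {\em parties}. A party contributes about $m/g$ of the $m$ examples, so a private learner can reveal only about $\epsilon m/g$ bits of a secret that this party alone holds. We arrange that every useful hypothesis reveals such a secret of about $k/\log g$ bits. The difficulty is that $k$ bits must also suffice to predict for all $g$ parties at once. Thus the parties must share secrets, and yet the learner must be unable to rely only on the shared ones. There are four ingredients.
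\begin{enumerate}
\item {\em Levels.} Secrets are arranged in about $\log g$ levels. The values that a party holds at one level determine which secrets it holds at the next. A {\em key} lists one secret from each level. It {\em opens} an example only if one of these secrets appears, from that example, to have at most one holder.
\item {\em Projections.} An example contains one linear projection of every secret. This is enough to check a key, but the whole sample is too small to reconstruct a secret from projections.
\item {\em Passwords.} Each key has a password, and a label can be decrypted only with the password of a key that opens the example. Privacy limits a hypothesis to fewer than $g$ passwords, so an arbitrary hypothesis behaves like a short list of keys.
\item {\em Lifting.} Decryption is meaningful only on correctly encrypted examples. We move to a domain on which a constant number of bits identifies these examples, without making hypotheses more powerful.
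\end{enumerate}
The first step uses isolation at geometric sampling rates, as in Valiant and Vazirani~\cite{VV}. The third uses the Parseval bound for Hadamard codes that is familiar from the Goldreich--Levin theorem~\cite{GL}. The fourth applies weak regularity~\cite{FK}, in the manner of dense model theorems~\cite{GT,CFZ}.

\myparagraph{Open Problems.} We do not know whether $\VC$ can replace $\LDim$ in the upper bound. We also do not determine the worst case for $1\ll\epsilon\ll L^2$. Finally, the domain of our class is enormous, and it would be interesting to find a separation over $\{0,1\}^d$ with $d$ polynomial in $k$.

\section{Preliminaries}

\myparagraph{Notation.} We write $[g]=\{1,\dots,g\}$. All domains are finite, so they can be embedded in $\{0,1\}^d$ for some $d$. An inequality between measures is meant pointwise. Constants hidden by $O_\eta(\cdot)$ may depend on $\eta$.

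\subsection{Preliminaries from Privacy}

Two databases of the same size are {\em neighboring} if they differ in one entry.

\begin{definition}[\cite{DMNS}]
An algorithm $A$ is {\em $\epsilon$-differentially private} if $\Pr[A(S)=h]\le e^\epsilon\Pr[A(S')=h]$ for all neighboring $S,S'$ and every output $h$.
\end{definition}

If $S$ and $S'$ differ in at most $t$ entries, the same inequality holds with $e^{\epsilon t}$. We call this {\em group privacy}.

\subsection{Preliminaries from Learning Theory}

A concept class $\CC$ is a set of Boolean functions on a domain $X$. For a distribution $\DD$ on $X$, let $\error_\DD(c,h)=\Pr_{x\sim\DD}[c(x)\ne h(x)]$.

\begin{definition}[\cite{KLNRS}]
An {\em $(\alpha,\beta,\epsilon)$-PPAC learner} for $\CC$ with sample size $m$ is an $\epsilon$-differentially private algorithm with the following property. For every $c\in\CC$ and every $\DD$, on $m$ independent examples from $\DD$ labeled by $c$, it outputs with probability at least $1-\beta$ a function $h:X\to\{0,1\}$ with $\error_\DD(c,h)\le\alpha$. We let $m_\epsilon(\CC)$ be the least sample size of a $(\frac14,\frac12,\epsilon)$-PPAC learner.
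\end{definition}

\begin{definition}[\cite{BNS}]
An {\em $(\alpha,\beta)$-probabilistic representation} of $\CC$ of size $k$ is a random set $\HH$ of at most $e^k$ hypotheses such that, for all $c\in\CC$ and all $\DD$, with probability at least $1-\beta$ some $h\in\HH$ has $\error_\DD(c,h)\le\alpha$. The least size for $\alpha=\beta=\frac14$ is $\RepDim(\CC)$.
\end{definition}

\begin{proposition}[\cite{BNS}]\label{prop:boost}
For every $\eta>0$, every class $\CC$ has an $(\eta,\frac12)$-probabilistic representation of size $O_\eta(\RepDim(\CC)+1)$.
\end{proposition}

The {\em Littlestone dimension} $\LDim(\CC)$ is the optimal mistake bound of a deterministic online learner for $\CC$, with $\LDim(\emptyset)=-1$. We use two of its properties~\cite{Lit}. First, $\VC(\CC)\le\LDim(\CC)$. Second, if $\CC\ne\emptyset$ and $x\in X$, then at least one of the two classes $\{c\in\CC:c(x)=\sigma\}$ has smaller Littlestone dimension than $\CC$.

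\begin{proposition}[\cite{VC,HW,BEHW}]\label{prop:vc}
Let $\VC(\CC)\le L$, where $L\ge1$, and let $\eta>0$.
\begin{enumerate}
\item There is an integer $n_*=O_\eta(L)$, $n_*\ge1$, such that for every $f:X\to\{0,1\}$ and every $\DD$ there is a set of at most $n_*$ points with the following property: each $c\in\CC$ that agrees with $f$ on this set has $\error_\DD(c,f)\le\eta$.
\item For a sample of size at least a suitable $O_\eta(L)$, with probability at least $1-\eta$ the empirical error of every concept is within $\eta$ of its true error.
\end{enumerate}
Moreover, $m_\epsilon(\CC)=\Omega(\VC(\CC))$ for every $\epsilon$, once $\VC(\CC)$ exceeds an absolute constant.
\end{proposition}

\subsection{Concentration Bounds}

A binomial variable $Y$ with mean $\mu$ satisfies $\Pr[Y\ge2\mu]\le e^{-\mu/3}$, and $\Pr[Y\ge t]\le2^{-t}$ for $t\ge6\mu$ (Chernoff). An average of $K$ independent variables with values in $[-1,1]$ exceeds its mean by $\delta$ with probability at most $e^{-\delta^2K/2}$ (Hoeffding).

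\section{Keys That Expose a Party}\label{sec:keys}

In this section we build the combinatorial core of the lower bound. Here and in Section~\ref{sec:lower}, $g=2^\Lambda$ is a sufficiently large power of two, $n\ge1$ is an integer, and $\F$ is the field with $g^2$ elements. The elements of $[g]$ are called {\em parties}.

\subsection{Tables, Types, and Keys}

For $0\le\lambda\le\Lambda$, a {\em name} of level $\lambda$ is a tuple $(i,\varphi_0,\dots,\varphi_{\lambda-1})$ with $i\in[g]$ and $\varphi_\mu\in\F^{1\times n}$. A {\em roster} of level $\lambda$ is a sequence of $2^\lambda$ names of level $\lambda$. Let $\RR_\lambda$ be the set of these rosters, so that
\begin{equation}\label{eq:rosters}
\ln|\RR_\lambda|=2^\lambda(1+2n\lambda)\ln g .
\end{equation}

For $\lambda<\Lambda$ we fix a multiset $U_\lambda$ of $g^4|\RR_\lambda|$ {\em seeds}. A seed $u_\lambda$ assigns a row vector $u_{\lambda,R}\in\F^{1\times g}$ to each $R\in\RR_\lambda$. We require that for every family of vectors $d_R\in\F^g$, not all zero,
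\begin{equation}\label{eq:seeds}
\Pr_{u_\lambda\in U_\lambda}\Big[\sum\nolimits_{R}u_{\lambda,R}\,d_R=0\Big]\le\frac2{g^2}.
\end{equation}
Such a multiset exists: by the Chernoff bound and a union bound, a random one fails with probability at most $g^{2g|\RR_\lambda|}\exp(-g^2|\RR_\lambda|/3)<1$. We write $u=(u_0,\dots,u_{\Lambda-1})$ for a sequence of seeds, and $u_{<\lambda}$ for its first $\lambda$ entries.

An {\em address} of level $\lambda$ is a pair $w=(u_{<\lambda},R)$ with $R\in\RR_\lambda$. A {\em table} $M$ assigns a {\em secret} $M_w\in\F^{g\times n}$ to every address of every level.

\begin{definition}\label{def:names}
For a table $M$ and seeds $u$, the names of party $i$ are $\nu_{i,0}=(i)$ and
$$\nu_{i,\lambda+1}=\Big(\nu_{i,\lambda},\ \sum_{R\in\RR_\lambda:\ \nu_{i,\lambda}\in R}u_{\lambda,R}\,M_{(u_{<\lambda},R)}\Big),\qquad 0\le\lambda<\Lambda .$$
The name $\nu_{i,\lambda}$ depends on $u$ only through $u_{<\lambda}$. Party $i$ {\em holds} the address $(u_{<\lambda},R)$ if $\nu_{i,\lambda}\in R$. Its {\em view} $\view_i(M)$ is the set of pairs $(w,M_w)$ over all addresses $w$ that it holds.
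\end{definition}

The names of a party are computed only from secrets that it holds. Induction on the level therefore gives the following.

\begin{observation}\label{obs:view}
We have $\view_i(M')=\view_i(M)$ if and only if $M'$ agrees with $M$ on all addresses that $i$ holds in $M$.
\end{observation}

For $s\in\F^n$, the {\em projection} of $M$ along $s$ is the family $\xi$ with $\xi_w=M_ws$ for all addresses $w$. A {\em type} is a tuple
$$\tau(M,j,s)=\big(j,\ \view_j(M),\ s,\ \xi\big),$$
where $M$ is a table, $j\in[g]$, and $\xi$ is the projection of $M$ along $s$. Let $\TT$ be the set of types.

A name $(i,\varphi_0,\dots,\varphi_{\lambda-1})$ is {\em plausible} for such a type and for seeds $u$ if
\begin{equation}\label{eq:plausible}
\varphi_\mu s=\sum_{R\in\RR_\mu:\ (i,\varphi_0,\dots,\varphi_{\mu-1})\in R}u_{\mu,R}\,\xi_{(u_{<\mu},R)}\qquad\text{for every }\mu<\lambda .
\end{equation}
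By Definition~\ref{def:names}, the names that the parties have in $M$ are plausible for every type $\tau(M,j,s)$.

\begin{definition}
A {\em key} is a tuple $a=(u,R_0,\dots,R_\Lambda,V_0,\dots,V_\Lambda)$ with $R_\lambda\in\RR_\lambda$ and $V_\lambda\in\F^{g\times n}$. Its addresses are $w_\lambda=(u_{<\lambda},R_\lambda)$.
\begin{itemize}
\item The key {\em opens} a type $(j,v,s,\xi)$ if, for some $\lambda$, we have $V_\lambda s=\xi_{w_\lambda}$ and at most one entry of $R_\lambda$ is plausible for this type and $u$.
\item The key {\em exposes} party $i$ in a table $M$ if, for some $\lambda$, we have $V_\lambda=M_{w_\lambda}$ and no party other than $i$ holds $w_\lambda$.
\end{itemize}
\end{definition}

Let $\KK$ be the set of keys, and let $N=|\KK|$. By~\eqref{eq:rosters},
\begin{equation}\label{eq:N}
2gn\ln g\le\ln N=O(gn\log^2g).
\end{equation}

\subsection{Three Properties of Keys}

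A table $M'$ has a natural distribution on keys.

\algbox{A random key of $M'$:
\begin{enumerate}[topsep=3pt,itemsep=0pt]
\item Choose the seeds $u$ uniformly and independently.
\item For each $\lambda$, choose $2^\lambda$ parties uniformly and independently. Let $R_\lambda$ list their names of level $\lambda$ for $M'$ and $u$, and let $V_\lambda=M'_{(u_{<\lambda},R_\lambda)}$.
\end{enumerate}}

The first property is that this key works for every table that shares even one view with $M'$. This is what will let both dimensions of our class be small.

\begin{lemma}\label{lem:open}
If $\view_j(M')=\view_j(M)$, then for every $s$ a random key of $M'$ opens $\tau(M,j,s)$ with probability at least $1/10$.
\end{lemma}

\begin{proof}
Let $d_w=M'_ws-M_ws$, and let $\nu'_{i,\lambda}$ denote the names for $M'$ and the random seeds $u$. Call party $i$ {\em clean} at level $\mu$ if $d_{(u_{<\mu},R)}=0$ for all rosters $R$ that contain $\nu'_{i,\mu}$. This depends only on $u_{<\mu}$. Let $T_\lambda$ be the set of parties that are clean at all levels $\mu\le\lambda$, and let $T_{-1}=[g]$. Since the two views of $j$ are equal, $j\in T_\Lambda$.

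Fix $i$, and reveal the seeds in order until the first level $\mu$ at which $i$ is not clean. Suppose that such a level exists and that $\mu<\Lambda$. The seed $u_\mu$ is still uniform. By~\eqref{eq:plausible}, a name $\nu'_{i,\lambda}$ with $\lambda>\mu$ can be plausible only if
$$\sum_{R:\ \nu'_{i,\mu}\in R}u_{\mu,R}\,d_{(u_{<\mu},R)}=0,$$
which has probability at most $2/g^2$ by~\eqref{eq:seeds}. Hence, with probability at least $1-2/g$, for all $i$ and $\lambda$,
\begin{equation}\label{eq:clean}
\nu'_{i,\lambda}\text{ is plausible}\quad\Longrightarrow\quad i\in T_{\lambda-1}.
\end{equation}

Fix seeds that satisfy~\eqref{eq:clean}. Let $\lambda\ge0$ be the first level with $|T_\lambda|\ge g/2^{\lambda+2}$. It exists because $|T_\Lambda|\ge1$. Put $r=2^\lambda$, and consider the event that exactly one of the $r$ draws for $R_\lambda$ falls in $T_{\lambda-1}$, and that this draw falls in $T_\lambda$. If $\lambda=0$, this event has probability at least $1/4$. If $\lambda>0$, then $|T_{\lambda-1}|<g/(2r)$, and the event has probability at least
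$$r\cdot\frac1{4r}\cdot\Big(1-\frac1{2r}\Big)^{r-1}\ge\frac18 .$$
When it occurs, at most one entry of $R_\lambda$ is plausible, by~\eqref{eq:clean}. Also, $R_\lambda$ contains the name of a party that is clean at level $\lambda$, so $V_\lambda s=M_{w_\lambda}s$. Thus the key opens the type with probability at least $(1-2/g)/8\ge1/10$.
\end{proof}

The second property is that a key is nearly useless unless it exposes a party.

\begin{lemma}\label{lem:useless}
If a key exposes no party in $M$, then it opens $\tau(M,j,s)$ for at most a fraction $(\Lambda+1)/g^2$ of the pairs $(j,s)$.
\end{lemma}

\begin{proof}
Fix $\lambda$. If two parties hold $w_\lambda$, then $R_\lambda$ has two plausible entries for every $(j,s)$, so level $\lambda$ opens none of these types. Otherwise $V_\lambda\ne M_{w_\lambda}$, because the key exposes no party. In this case $V_\lambda s=M_{w_\lambda}s$ for at most a fraction $1/|\F|$ of the vectors $s$. Summing over $\lambda$ proves the lemma.
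\end{proof}

The third property is that a key exposing $i$ is hard to guess without the view of $i$.

\begin{lemma}\label{lem:guess}
Fix $i\in[g]$ and $s_1,\dots,s_m\in\F^n$, where $m\le n/2$. Let $M$ be a uniformly random table. Condition on the views of all parties other than $i$, and on the projections of $M$ along $s_1,\dots,s_m$. Then every fixed key exposes $i$ with probability at most $(\Lambda+1)g^{-gn}$.
\end{lemma}

\begin{proof}
By Observation~\ref{obs:view}, conditioning on the views fixes the set of addresses held by the other parties and the secrets at these addresses, and imposes no other constraint. At each remaining address $w$, the secret is uniform subject to the values of $M_ws_1,\dots,M_ws_m$. It therefore ranges over at least $|\F|^{g(n-m)}\ge g^{gn}$ matrices. A key has $\Lambda+1$ addresses, and the lemma follows.
\end{proof}

\section{A Lower Bound for Private Learners}\label{sec:lower}

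We now build a concept class for which an accurate hypothesis must, in effect, contain keys that open many types.

\subsection{The Concept Class}

Put $\gamma=N^{-g}$ and $\ell=\lceil9\log_2N\rceil$, and choose an integer $K\ge2$ with $|\TT|e^{-K/20000}\le\gamma$. The set of {\em positions} is $\Pi=\TT\times[K]$. The set of {\em locks} is $\Omega=(\{0,1\}^\ell\times\{0,1\})^\KK$.

\algbox{A random {\em instance} $\theta=\big(F,(y_\pi,e_\pi)_{\pi\in\Pi}\big)$:
\begin{enumerate}[topsep=3pt,itemsep=0pt]
\item For every key $a$, choose a uniform {\em password} $F_a\in\{0,1\}^\ell$.
\item Independently for every position $\pi=(\tau,\kappa)$, choose a uniform label $y_\pi\in\{0,1\}$ and a lock $e_\pi=(r_a,b_a)_{a\in\KK}$. Each $r_a$ is uniform. If $a$ opens $\tau$, then $b_a=y_\pi\oplus\langle F_a,r_a\rangle$, with the inner product taken modulo $2$. Otherwise $b_a$ is uniform.
\end{enumerate}}

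Let $\Theta$ be the support of this distribution. For $z\in\Sigma^\Pi$, write $z_{-\pi}$ for $z$ without its coordinate $\pi$. The next lemma encodes an instance by a string $z$ so that $z_{-\pi}$ determines the lock $e_\pi$, while a fixed function of $z_{-\pi}$ does no better than a random function of $e_\pi$. It is proved in Section~\ref{sec:lift}.

\begin{lemma}\label{lem:lift}
Let $\Pi,\Omega,\Theta$ be finite nonempty sets with $|\Pi|\ge2$. Let $e_\pi(\theta)\in\Omega$ be given for all $\pi\in\Pi$ and $\theta\in\Theta$, and let $\gamma>0$. There are a finite set $\Sigma$, maps $\phi_\pi:\Sigma^{\Pi\setminus\{\pi\}}\to\Omega$, and disjoint nonempty sets $Z_\theta\subseteq\Sigma^\Pi$ with the following properties.
\begin{enumerate}
\item If $z\in Z_\theta$, then $\phi_\pi(z_{-\pi})=e_\pi(\theta)$ for every $\pi$.
\item Let $X=\{(\pi,\zeta):\pi\in\Pi,\ \zeta\in\Sigma^{\Pi\setminus\{\pi\}}\}$. For every $h:X\to\{0,1\}$ there is a distribution $\mathcal M_h$ on functions $\tilde h:\Pi\times\Omega\to\{0,1\}$ such that, for every $\theta$, the random vectors
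$$\big(h(\pi,z_{-\pi})\big)_{\pi\in\Pi}\ \text{ with $z$ uniform in }Z_\theta,\qquad\big(\tilde h(\pi,e_\pi(\theta))\big)_{\pi\in\Pi}\ \text{ with }\tilde h\sim\mathcal M_h$$
are within total variation distance $\gamma$.
\end{enumerate}
\end{lemma}

We apply the lemma to our positions, locks, and instances, and take $X$ as the domain.

\begin{definition}
The class $\CC_{g,n}$ has a concept $c_{M,z}$ for every table $M$, every $\theta\in\Theta$, and every $z\in Z_\theta$. If the position $\pi$ has type $(j,v,s,\xi)$, then
$$c_{M,z}(\pi,\zeta)=\begin{cases}y_\pi(\theta)&\text{if }v=\view_j(M)\text{ and }\zeta=z_{-\pi},\\0&\text{otherwise.}\end{cases}$$
We call $j$ the party of the point $(\pi,\zeta)$.
\end{definition}

\subsection{The Dimensions of the Class}

\begin{lemma}\label{lem:ldim}
$g\le\VC(\CC_{g,n})\le\LDim(\CC_{g,n})\le g+1$.
\end{lemma}

\begin{proof}
Consider the online learner that predicts $1$ only when all concepts consistent with the past do so. It errs only on positive points, and never twice on the same point. A concept has at most one positive point at each position. So the first two mistakes occur at different positions, and together they determine $z$ and $\theta$. From then on, the learner makes no mistake on a party whose view has appeared in a positive point. Thus it makes at most $g-1$ further mistakes.

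For the lower bound, fix a table $M$, an instance $\theta$ whose labels are all $1$, and $z\in Z_\theta$. Let $\pi_j=(\tau(M,j,0),1)$. For any seeds $u$, party $i$ is the only holder of the address $(u,R)$ in which all entries of $R$ are $\nu_{i,\Lambda}$. Secrets of level $\Lambda$ affect no names, so changing this secret changes the view of $i$ and no other view. Doing this for an arbitrary set of parties shows that the $g$ points $(\pi_j,z_{-\pi_j})$ are shattered.
\end{proof}

\begin{lemma}\label{lem:repdim}
$\RepDim(\CC_{g,n})\le c_1gn\ln^2g$ for an absolute constant $c_1$.
\end{lemma}

\begin{proof}
Choose a random function $f_0$ from views to $[16]$. For $t\in[32]$, choose a uniformly random set $J_t\subseteq\Pi$ and a random function $f_t:\Sigma^{J_t}\to\{0,1\}$. These choices define a set $\HH$ that contains one hypothesis for every description of the following form.

\algbox{Description: $p_1,\dots,p_g\in[16]$, bits $\sigma_1,\dots,\sigma_{32}$, and $40$ pairs $(a,F_a)\in\KK\times\{0,1\}^\ell$.\\
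On a point $(\pi,\zeta)$ whose position has type $\tau=(j,v,s,\xi)$:
\begin{enumerate}[topsep=3pt,itemsep=0pt]
\item If $f_0(v)\ne p_j$, output $0$.
\item If $f_t(\zeta|_{J_t})\ne\sigma_t$ for some $t$ with $\pi\notin J_t$, output $0$.
\item If no listed key opens $\tau$, output $0$. Otherwise take the first such key $a$, read $(r_a,b_a)$ from the lock $\phi_\pi(\zeta)$, and output $b_a\oplus\langle F_a,r_a\rangle$.
\end{enumerate}}

By~\eqref{eq:N}, $\ln|\HH|=O(g+\ln N)=O(gn\log^2g)$. Given $c_{M,z}$, take $p_j=f_0(\view_j(M))$ and $\sigma_t=f_t(z|_{J_t})$. List $40$ independent random keys of $M$, with their passwords in the instance of $z$. We bound the probability that this hypothesis errs on a fixed point.

If $v\ne\view_j(M)$, then step 1 outputs $0$ except with probability $1/16$. If $\zeta\ne z_{-\pi}$, then each $t$ detects this with probability at least $1/8$, so the output is $0$ except with probability $(7/8)^{32}<1/16$. In the remaining case both tests pass and $\phi_\pi(\zeta)=e_\pi$. By Lemma~\ref{lem:open}, step 3 then outputs $y_\pi$ except with probability $(9/10)^{40}<1/16$.

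So for every $\DD$ the expected error is at most $1/16$. By Markov's inequality, with probability at least $3/4$ the set $\HH$ contains a hypothesis of error at most $1/4$.
\end{proof}

\subsection{From Hypotheses to Keys}

Fix a function $\tilde h:\Pi\times\Omega\to\{0,1\}$. Its {\em correlation} on a type $\tau$, in an instance $\theta$, is
$$\corr(\tau)=\frac1K\sum_{\pi\in\{\tau\}\times[K]}(-1)^{\tilde h(\pi,e_\pi)+y_\pi}.$$
We split its expectation among the keys. Order $\KK$ arbitrarily, and write $F_{<a}$ for the passwords of the keys that precede $a$.

\begin{claim}\label{claim:fourier}
There are numbers $\Delta_a(\tau)$, determined by $\tilde h$, $F_{<a}$, and $F_a$, such that $\Delta_a(\tau)=0$ unless $a$ opens $\tau$, and
$$\E[\corr(\tau)\mid F]=\sum_{a\in\KK}\Delta_a(\tau),\qquad\E\big[\Delta_a(\tau)^2\mid F_{<a}\big]\le2^{-\ell}.$$
\end{claim}

\begin{proof}
In this proof $a$ and $a'$ range over the keys that open $\tau$. For a label $y$ and a lock $e$, put $\chi_a=(-1)^{b_a+y+\langle F_a,r_a\rangle}$. Given $F$, the density of $(y_\pi,e_\pi)$ with respect to the uniform distribution is
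$$\prod_a(1+\chi_a)=1+\sum_a\chi_a\prod_{a'<a}(1+\chi_{a'}).$$
The constant term contributes nothing to the correlation. So the first identity holds with
$$\Delta_a(\tau)=\E\Big[(-1)^{\tilde h(\pi,e)+y}\,\chi_a\prod_{a'<a}(1+\chi_{a'})\Big],$$
where $\pi\in\{\tau\}\times[K]$, $y$, and $e$ are uniform and independent. This is the Fourier coefficient at $F_a$ of the function
$$r\mapsto\E\Big[(-1)^{\tilde h(\pi,e)+b_a}\prod_{a'<a}(1+\chi_{a'})\ \Big|\ r_a=r\Big].$$
The function depends on $F$ only through $F_{<a}$. It is bounded by $1$ in absolute value, since the product is nonnegative and has conditional mean $1$. Parseval's identity gives the second assertion.
\end{proof}

\begin{definition}
A key $a$ is {\em active} for $(\tilde h,F,M)$ if $|\Delta_a(\tau(M,j,s))|\ge1/(100N)$ for some $(j,s)$.
\end{definition}

There are $g^{2n+1}\le N$ pairs $(j,s)$. By Claim~\ref{claim:fourier} and Markov's inequality, for every fixed $\tilde h$ and $M$,
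\begin{equation}\label{eq:active}
\Pr\big[a\text{ is active}\mid F_{<a}\big]\le N\cdot(100N)^2\cdot N^{-9}\le N^{-4}.
\end{equation}

\subsection{The Sample Complexity of the Class}

\begin{lemma}\label{lem:main}
If $A$ is a $(\frac14,\frac12,\epsilon)$-PPAC learner for $\CC_{g,n}$ with sample size $m\le n/2$, then
$$\epsilon\Big(\frac{6m}g+2\Lambda\Big)>\frac12\,gn\ln g .$$
\end{lemma}

\begin{proof}
Put $B=6m/g+2\Lambda$, and suppose that the inequality fails. Using~\eqref{eq:N}, we get
\begin{equation}\label{eq:budget}
e^{\epsilon B}\le g^{gn/2}\qquad\text{and}\qquad e^{\epsilon m}\le e^{\epsilon Bg/6}\le N^{-g/2}\cdot N^{g}=N^{g/2}.
\end{equation}
Let $\DD_{M,z}$ be the distribution of $(\pi,z_{-\pi})$, where $\pi=(\tau(M,j,s),\kappa)$ and $(j,s,\kappa)$ is uniform in $[g]\times\F^n\times[K]$. Fix an arbitrary labeled example, which we call the dummy, and consider the following experiment.

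\algbox{\begin{enumerate}[topsep=3pt,itemsep=0pt]
\item Independently choose a uniform table $M$, a random instance $\theta$, and uniform indices $I=(j_t,s_t,\kappa_t)_{t\in[m]}$. Choose $z$ uniformly in $Z_\theta$.
\item Let $S$ be the sample from $\DD_{M,z}$ given by $I$, labeled by $c_{M,z}$. Let $h=A(S)$.
\item Draw $\tilde h$ from $\mathcal M_h$, conditioned on $\tilde h(\pi,e_\pi)=h(\pi,z_{-\pi})$ for all $\pi$. If this condition has probability zero, let $\tilde h$ be the first function that satisfies it.
\end{enumerate}}

We write $\Pr_0$ for probabilities in this experiment. For $i\in[g]$, experiment $i$ replaces every example with $j_t=i$ by the dummy before running $A$, and we write $\Pr_i$ for its probabilities. The {\em null} experiment replaces all examples by the dummy.

\myparagraph{Rare events remain rare.} Call an event about $(M,I,\theta,\tilde h)$ {\em rare} if, for every fixed $(M,I,\tilde h)$, it has probability at most $\gamma$ over a random instance $\theta$. We claim that every rare event $E$ satisfies
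\begin{equation}\label{eq:rare}
\Pr\nolimits_i[E]\le2N^{-g/2}\qquad\text{for }0\le i\le g .
\end{equation}
In the null experiment, $(M,I,h)$ is independent of $(\theta,z)$. Fix $(M,I,h,\theta)$. If the vector of values on which step 3 conditions had its distribution under $\mathcal M_h$, then $\tilde h$ would have distribution exactly $\mathcal M_h$. By Lemma~\ref{lem:lift}, the actual distribution of $\tilde h$ is therefore within $\gamma$ of $\mathcal M_h$, which does not depend on $\theta$. So $E$ has probability at most $2\gamma$ in the null experiment. By group privacy, its probability in any other experiment is at most $2\gamma e^{\epsilon m}$. With~\eqref{eq:budget}, this gives~\eqref{eq:rare}.

\myparagraph{An accurate hypothesis exposes a party.} Define two bad events:
\begin{enumerate}[label=$E_{\arabic*}$]
\item Some type $\tau$ has $\corr(\tau)>\sum_a\Delta_a(\tau)+1/100$.
\item At least $g$ keys are active for $(\tilde h,F,M)$.
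\end{enumerate}
The event $E_1$ is rare by Claim~\ref{claim:fourier}, the Hoeffding bound given $F$, and the choice of $K$. For fixed $\tilde h$ and $M$, the activity of $a$ is determined by $F_{<a}$ and $F_a$. By~\eqref{eq:active}, any $g$ given keys are thus all active with probability at most $N^{-4g}$. There are at most $N^g$ sets of $g$ keys, so $E_2$ is rare as well.

Let $Y_i$ be the event that some active key exposes $i$ in $M$. Suppose that none of $E_1,E_2,Y_1,\dots,Y_g$ occurs. By Lemma~\ref{lem:useless}, the active keys together open $\tau(M,j,s)$ for at most a fraction $(\Lambda+1)/g$ of the pairs $(j,s)$. For each other pair, $\corr(\tau(M,j,s))\le N/(100N)+1/100$. By step 3,
$$1-2\error_{\DD_{M,z}}(c_{M,z},h)=\E_{j,s}\big[\corr(\tau(M,j,s))\big]\le\frac{\Lambda+1}g+\frac1{50}<\frac12,$$
so the error of $h$ exceeds $1/4$. The guarantee of $A$ and~\eqref{eq:rare} now give
\begin{equation}\label{eq:exposes}
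\sum_{i=1}^g\Pr\nolimits_0[Y_i]\ge\frac12-4N^{-g/2}.
\end{equation}

\myparagraph{An absent party is not exposed.} Fix $i\in[g]$. Let $\VV$ consist of $I$, the views of the parties other than $i$, and the projections of $M$ along $s_1,\dots,s_m$. In experiment $i$, the input of $A$ is a function of $\VV$ and $z$. Hence, in this experiment, $M$ is independent of $(\theta,\tilde h)$ given $\VV$.

Call a key {\em heavy} if it is active for $(\tilde h,F,M')$ with probability at least $N^{-2}$, where $M'$ is drawn from the distribution of $M$ given $\VV$. For fixed $\tilde h$ and $\VV$, the heaviness of $a$ is determined by $F_{<a}$ and $F_a$. Averaging~\eqref{eq:active} over $M'$ and applying Markov's inequality, we get $\Pr[a\text{ is heavy}\mid F_{<a}]\le N^{-2}$. So at least $g$ keys are heavy with probability at most $N^g\cdot N^{-2g}$. That is, this event is rare.

Now condition, in experiment $i$, on a value of $(\VV,\theta,\tilde h)$ with fewer than $g$ heavy keys. By Lemma~\ref{lem:guess}, some heavy key exposes $i$ with probability at most $g(\Lambda+1)g^{-gn}$. Some key that is not heavy is active with probability at most $N\cdot N^{-2}$. By~\eqref{eq:rare} and~\eqref{eq:N},
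\begin{equation}\label{eq:absent}
\Pr\nolimits_i[Y_i]\le2N^{-g/2}+g(\Lambda+1)g^{-gn}+N^{-1}\le g^{2-gn}.
\end{equation}

\myparagraph{Conclusion.} The number of indices $t$ with $j_t=i$ exceeds $B$ with probability at most $2^{-B}\le g^{-2}$. When it does not, the inputs of $A$ in experiments $0$ and $i$ differ in at most $B$ entries. By group privacy, \eqref{eq:budget}, and~\eqref{eq:absent},
$$\Pr\nolimits_0[Y_i]\le g^{-2}+e^{\epsilon B}\Pr\nolimits_i[Y_i]\le g^{-2}+g^{2-gn/2}\le2g^{-2}.$$
The sum over $i$ is at most $2/g$, which contradicts~\eqref{eq:exposes}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $L_0$ such that the following holds. For all integers $L\ge L_0$ and $k\ge L^2$ there is a finite class $\CC$ with $L/2\le\VC(\CC)\le\LDim(\CC)\le L$ and $\RepDim(\CC)\le k$, for which
$$m_\epsilon(\CC)\ge c\Big(L+\frac{Lk}{\epsilon\ln^2L}\Big)\qquad\text{for every }\epsilon\ge L^2 .$$
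\end{theorem}

\begin{proof}
Let $g$ be the power of two with $L/2\le g\le L-1$, and let $n=\lfloor k/(c_1g\ln^2g)\rfloor$. Since $k\ge g^2$ and $g$ is large, $n\ge k/(2c_1g\ln^2g)\ge1$. Take $\CC=\CC_{g,n}$. The bounds on the dimensions follow from Lemmas~\ref{lem:ldim} and~\ref{lem:repdim}.

Let $m=m_\epsilon(\CC)$. By Proposition~\ref{prop:vc}, $m=\Omega(g)$. This proves the theorem when $k/\epsilon\le16c_1\Lambda\ln g$, so assume that $k/\epsilon$ is larger. If $m>n/2$, then $\epsilon\ge g^2$ gives
$$m\ge\frac k{4c_1g\ln^2g}\ge\frac{gk}{4c_1\epsilon\ln^2g}.$$
Otherwise, Lemma~\ref{lem:main} gives
$$m>\frac{g^2n\ln g}{12\epsilon}-\frac{g\Lambda}3\ge\frac{gk}{24c_1\epsilon\ln g}-\frac{g\Lambda}3\ge\frac{gk}{48c_1\epsilon\ln g}.$$
In both cases the theorem follows.
\end{proof}

\begin{corollary}\label{cor:two}
For every sufficiently large $\epsilon$ there are two finite classes, both with VC and Littlestone dimensions $\Theta(\sqrt\epsilon)$ and representation dimension $\Theta(\epsilon^{3/2})$, such that $m_\epsilon=O(\sqrt\epsilon)$ for the first and $m_\epsilon=\Omega(\epsilon/\log^2\epsilon)$ for the second.
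\end{corollary}

\begin{proof}
Let $L=\lfloor\sqrt\epsilon\rfloor$ and $k=L^3$. We take unions of classes on disjoint domains, extending each concept by zeros. Each of the three dimensions of such a union is within $O(1)$ of the larger of its two values on the parts.

The first class is the union of all functions on $L$ points with the lines in $\F_p^2$, where $\ln p=\Theta(k)$. It has the stated dimensions by~\cite{FX}. It has $e^{O(k)}$ concepts, so~\eqref{eq:generic} gives $m_\epsilon=O(L)$. The second class is the union of the first with the class of Theorem~\ref{thm:lower}.
\end{proof}

\section{A Nearly Matching Upper Bound}\label{sec:upper}

In this section $\CC$ is a nonempty class with $\LDim(\CC)\le L$ and $\RepDim(\CC)\le k$, where $L,k\ge1$. The learner first finds a predictor that survives many changes to the sample. It then outputs a hypothesis from the representation that approximates this predictor. The hypothesis is not selected by its empirical error, so no union bound over the representation is needed.

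Fix $\eta\in(0,1)$, let $n_*$ be as in Proposition~\ref{prop:vc}, and put $n_\rho=(2L)^{L-\rho}n_*$ for $0\le\rho\le L$.

\begin{definition}
For $V\subseteq\CC$ and $0\le\rho\le L$, let $G_\rho(V)$ be the set of functions $f:X\to\{0,1\}$ such that
$$\LDim\{c\in V:c|_P=f|_P\}\ge\rho\qquad\text{for every }P\subseteq X\text{ with }|P|\le n_\rho .$$
Let $G_{L+1}(V)=\emptyset$.
\end{definition}

The sets $G_\rho(V)$ grow with $V$, and $V\subseteq G_0(V)$. By Proposition~\ref{prop:vc}, they have the following property.

\begin{observation}\label{obs:close}
If $f\in G_\rho(V)$, then for every $\DD$ some $c\in V$ has $\error_\DD(c,f)\le\eta$.
\end{observation}

The next claim is a variant of the decomposition argument in~\cite{GGKM,Lyu}.

\begin{claim}\label{claim:list}
If $0\le\rho\le L$ and $G_{\rho+1}(V)=\emptyset$, then $|G_\rho(V)|\le(n_0+1)^L$.
\end{claim}

\begin{proof}
We build a tree whose nodes are sequences of labeled points, with the empty sequence as the root. Let $W$ be the set of concepts in $V$ that are consistent with a node. If $\LDim(W)\le\rho$, the node is a leaf.

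Otherwise $\rho<L$. For each $x$, choose $f_W(x)$ so that restricting $W$ to the opposite label lowers its Littlestone dimension. Since $f_W\notin G_{\rho+1}(V)$, there are $t\le n_{\rho+1}$ points such that the concepts of $V$ that agree with $f_W$ on them have Littlestone dimension at most $\rho$. Give the node $t+1$ children: one for each possible place of the first disagreement with $f_W$ on these points, and one for agreement on all of them. The Littlestone dimension drops at every child.

The tree has depth at most $L$ and at most $(n_0+1)^L$ leaves. Each leaf lists fewer than $n_\rho$ points, and every function is consistent with some leaf. Suppose that two members of $G_\rho(V)$ are consistent with the same leaf and differ at a point $x$. Then both restrictions at $x$ of the class of that leaf have Littlestone dimension at least $\rho$. The class itself then has dimension greater than $\rho$, a contradiction.
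\end{proof}

\begin{claim}\label{claim:Q}
There are a distribution $\PP$ on hypotheses and a number $\Gamma=e^{O_\eta(k)}$ with the following property. For every $f\in\bigcup_\rho G_\rho(\CC)$ there is a distribution $Q_f\le\Gamma\PP$ such that $\Pr_{h\sim Q_f}[h(x)\ne f(x)]\le2\eta$ for all $x\in X$.
\end{claim}

\begin{proof}
Let $\HH$ be the representation of Proposition~\ref{prop:boost}, of size $k'=O_\eta(k)$. We may assume that $\HH$ is never empty. Let $\PP$ be the distribution of a uniform element of $\HH$, and let $\Gamma=2e^{k'}$. By Observation~\ref{obs:close}, for every $\DD$ the set $\{h:\error_\DD(f,h)\le2\eta\}$ has probability at least $1/\Gamma$ under $\PP$. Conditioning on this set gives a distribution $Q\le\Gamma\PP$ with $\E_{h\sim Q}[\error_\DD(f,h)]\le2\eta$. The distributions bounded by $\Gamma\PP$ form a compact convex set. By the minimax theorem, one of them works for all $\DD$.
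\end{proof}

\begin{remark}\label{rem:top}
If $\epsilon\ge\ln(\Gamma/\eta)$, one can take any empirical error minimizer $c\in\CC$ and sample from $(1-\eta)Q_c+\eta\PP$. This distribution always lies between $\eta\PP$ and $\Gamma\PP$, so the learner is $\epsilon$-private. For a small constant $\eta$, it needs only $O(\VC(\CC))$ examples.
\end{remark}

\begin{theorem}\label{thm:upper}
Let $\alpha,\beta\in(0,1)$, let $\epsilon>0$, and let $L,k\ge1$ be integers. Every class on a finite domain with $\LDim\le L$ and $\RepDim\le k$ has an $(\alpha,\beta,\epsilon)$-PPAC learner with sample size
$$O_{\alpha,\beta}\Big(L+\frac{L\,(k+L^2\log2L)}\epsilon\Big).$$
\end{theorem}

\begin{proof}
Put $\eta=\alpha\beta/7$, and
$$B=(L+1)(n_0+1)^L,\qquad t=\Big\lceil\frac4\epsilon\ln\Big(1+\frac{B\Gamma}\eta\Big)\Big\rceil,\qquad r^*=(L+1)t .$$
Let $m$ be the larger of $\lceil r^*/\eta\rceil$ and the sample size in part 2 of Proposition~\ref{prop:vc}. Since $\ln B=O_\eta(L^2\log2L)$, this is within the stated bound.

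For a database $S$, let $V_r(S)$ be the set of concepts that make at most $r$ mistakes on $S$. A {\em candidate} is a pair $(f,\rho)$ with $f\in G_\rho(\CC)$. Let $a(S,f,\rho)$ be the least integer $r\ge0$ with $f\in G_\rho(V_r(S))$. For $0\le\rho\le L+1$, let $a_\rho(S)$ be the minimum of $r^*$ and all the numbers $a(S,f,\rho)$. The {\em score} of a candidate is
$$q(S,f,\rho)=\max\{0,\ a_{\rho+1}(S)-a(S,f,\rho)\}.$$

\algbox{Input: a database $S$ of $m$ labeled examples.\\
Output a hypothesis drawn from the normalization of the measure
$$\mu_S=B\Gamma\,\PP+\sum_{(f,\rho)}\big(e^{\epsilon q(S,f,\rho)/4}-1\big)Q_f .$$}

\myparagraph{Privacy.} For every $S$, at most $B$ candidates have a positive score. Indeed, fix $\rho$ and put $r=a_{\rho+1}(S)-1$. If $(f,\rho)$ has a positive score, then $r\ge0$ and $f\in G_\rho(V_r(S))$. As $G_{\rho+1}(V_r(S))=\emptyset$, Claim~\ref{claim:list} applies.

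Let $S,S'$ be neighboring. Then $V_r(S)\subseteq V_{r+1}(S')$ and $V_r(S')\subseteq V_{r+1}(S)$. So the scores $q,q'$ of a candidate on $S,S'$ differ by at most $2$, and
$$e^{\epsilon q'/4}-1\le e^{\epsilon/2}\big(e^{\epsilon q/4}-1\big)+\big(e^{\epsilon/2}-1\big)\mathbf 1[q'>0].$$
Multiply by $Q_f$ and sum over the candidates. The last terms contribute at most $(e^{\epsilon/2}-1)B\Gamma\PP$, so $\mu_{S'}\le e^{\epsilon/2}\mu_S$. The same holds with $S$ and $S'$ exchanged. After normalization, the algorithm is $\epsilon$-differentially private.

\myparagraph{Utility.} Let $S$ be drawn from $\DD$ and labeled by $c\in\CC$. Then $a_0(S)=0$ and $a_{L+1}(S)=r^*$. So $a_{\rho+1}(S)-a_\rho(S)\ge t$ for some $\rho$. For this $\rho$ we have $a_\rho(S)<r^*$, hence some candidate attains $a_\rho(S)$ and has score at least $t$. View the algorithm as first choosing a term of $\mu_S$ according to its mass, and define two good events:
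\begin{enumerate}[label=$E_{\arabic*}$]
\item Every concept has empirical error within $\eta$ of its true error.
\item The chosen term belongs to a candidate $(f,\rho)$.
\end{enumerate}
Each event fails with probability at most $\eta$, the second by the choice of $t$. Suppose that both occur. The chosen candidate has a positive score, so $f\in G_\rho(V_{r^*}(S))$. By Observation~\ref{obs:close}, some $c'\in V_{r^*}(S)$ has $\error_\DD(c',f)\le\eta$. By $E_1$, $\error_\DD(c,c')\le r^*/m+\eta\le2\eta$. With Claim~\ref{claim:Q}, we get $\E_{h\sim Q_f}[\error_\DD(c,h)]\le5\eta$. By Markov's inequality, the learner fails with probability at most $2\eta+5\eta/\alpha\le\beta$.
\end{proof}

For $k,\epsilon\ge L^2$, the bounds of Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a factor of $O(\log^3L)$.

\section{Proof of the Lifting Lemma}\label{sec:lift}

It remains to prove Lemma~\ref{lem:lift}. A {\em cylinder intersection} in $\Sigma^J$ is a set $\bigcap_{\pi\in J}C_\pi$, where membership in $C_\pi$ does not depend on coordinate $\pi$. For a real function $f$ on $\Sigma^J$, let $\|f\|_\square$ be the maximum of $|\E[f\mathbf 1_C]|$ over all cylinder intersections $C$. Expectations in this section are over uniform strings.

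\begin{proof}[Proof of Lemma~\ref{lem:lift}]
We may assume that $\gamma<1$. Put $p=|\Pi|$ and $\omega=|\Omega|$. We use two small parameters $\eta$ and $\delta$, which are fixed at the end, in this order and independently of $\Sigma$ and $h$.

\myparagraph{The encoding.} Choose the maps $\phi_\pi$, and a map $\psi:\Sigma^\Pi\to\Theta$, uniformly at random. The set $\Sigma^J$ has $|\Sigma|^{|J|}$ points and at most $2^{|J||\Sigma|^{|J|-1}}$ cylinder intersections. By the Hoeffding bound and a union bound, for large enough $\Sigma$ there is a choice with
\begin{equation}\label{eq:quasi}
\big\|\omega\mathbf 1[\phi_\pi=e]-1\big\|_\square\le\delta\qquad\text{and}\qquad\big\||\Theta|\mathbf 1[\psi=\theta]-1\big\|_\square\le\delta
\end{equation}
for all $\pi$, $e$, and $\theta$. Fix such a choice, and let
$$Z_\theta=\{z:\psi(z)=\theta\text{ and }\phi_\pi(z_{-\pi})=e_\pi(\theta)\text{ for all }\pi\}.$$
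These sets are disjoint and satisfy part 1.

\myparagraph{The distribution $\mathcal M_h$.} Fix $h$. For $\pi\in\Pi$, $e\in\Omega$, and $b\in\{0,1\}$, define a function on $\Sigma^{\Pi\setminus\{\pi\}}$ by
$$f_{\pi,e,b}(\zeta)=\omega\,\mathbf 1[\phi_\pi(\zeta)=e\text{ and }h(\pi,\zeta)=b].$$
For each $\pi$ we find a partition of $\Sigma^{\Pi\setminus\{\pi\}}$ into cylinder intersections such that, with a bar denoting the average on each part,
\begin{equation}\label{eq:regular}
\|f_{\pi,e,b}-\bar f_{\pi,e,b}\|_\square\le\eta\qquad\text{for all }e,b .
\end{equation}
Start with the trivial partition. While some $C=\bigcap C_{\pi'}$ violates~\eqref{eq:regular}, refine the partition by all the sets $C_{\pi'}$. The parts remain cylinder intersections. Each round increases $\sum_{e,b}\E[\bar f_{\pi,e,b}^2]$ by at least $\eta^2$, and this sum is at most $2\omega^3$. So the final partition has at most $t=2^{2p\omega^3/\eta^2}$ parts.

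The function $s_{\pi,e}=\bar f_{\pi,e,0}+\bar f_{\pi,e,1}$ is the average of $\omega\mathbf 1[\phi_\pi=e]$ on each part. By~\eqref{eq:quasi}, $\E|s_{\pi,e}-1|\le t\delta$. Put $\hat f_{\pi,e,b}=\bar f_{\pi,e,b}/s_{\pi,e}$, with the value $1/2$ where $s_{\pi,e}=0$. Then
\begin{equation}\label{eq:normal}
\hat f_{\pi,e,0}+\hat f_{\pi,e,1}=1\qquad\text{and}\qquad\E|\hat f_{\pi,e,b}-\bar f_{\pi,e,b}|\le t\delta .
\end{equation}
To sample $\tilde h\sim\mathcal M_h$, choose a uniform $z\in\Sigma^\Pi$. Then, independently for each $(\pi,e)$, set $\tilde h(\pi,e)=b$ with probability $\hat f_{\pi,e,b}(z_{-\pi})$. This distribution does not depend on $\theta$.

\myparagraph{Comparing the two vectors.} Fix $\theta$ and $\sigma\in\{0,1\}^\Pi$. Abbreviate $f_\pi=f_{\pi,e_\pi(\theta),\sigma_\pi}(z_{-\pi})$, and similarly for $\bar f_\pi$ and $\hat f_\pi$. Let
$$P(\sigma)=\E_z\Big[|\Theta|\mathbf 1[\psi(z)=\theta]\prod_\pi f_\pi\Big],\qquad Q(\sigma)=\E_z\Big[\prod_\pi\hat f_\pi\Big].$$
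Up to a factor that does not depend on $\sigma$, the number $P(\sigma)$ counts the $z\in Z_\theta$ with $h(\pi,z_{-\pi})=\sigma_\pi$ for all $\pi$. The number $Q(\sigma)$ is the probability that $\tilde h(\pi,e_\pi(\theta))=\sigma_\pi$ for all $\pi$. We pass from $P(\sigma)$ to $Q(\sigma)$ in three steps.
\begin{enumerate}
\item The product $\prod_\pi f_\pi$ is $\omega^p$ times the indicator of a cylinder intersection. By~\eqref{eq:quasi}, removing the factor $|\Theta|\mathbf 1[\psi=\theta]$ changes the expectation by at most $\omega^p\delta$.
\item Replace each $f_\pi$ by $\bar f_\pi$, one at a time. Once $z_\pi$ is fixed, the factor with index $\pi'\ne\pi$ is a function of $z_{-\pi}$, with values in $[0,\omega]$, that ignores coordinate $\pi'$. Write each such factor as an integral of the indicators of its level sets. Their product is then $\omega^{p-1}$ times an average of indicators of cylinder intersections. By~\eqref{eq:regular}, the total change is at most $p\omega^p\eta$.
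\item Replace each $\bar f_\pi$ by $\hat f_\pi$. By~\eqref{eq:normal}, the total change is at most $p\omega^pt\delta$.
\end{enumerate}
Hence $\sum_\sigma|P(\sigma)-Q(\sigma)|\le(2\omega)^p(\delta+p\eta+pt\delta)$. Choose $\eta$, and then $\delta$, so that this is at most $\gamma$. Since $Q$ is a probability distribution, the total mass of $P$ is within $\gamma$ of $1$. In particular, $Z_\theta\ne\emptyset$. The normalization of $P$ is within $2\gamma$ of $Q$ in $\ell_1$, that is, within $\gamma$ in total variation. This proves part 2.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BKN} A.~Beimel, S.~P. Kasiviswanathan, and K.~Nissim. Bounds on the sample complexity for private learning and private data release. In {\em TCC}, 2010.

\bibitem{BNS} A.~Beimel, K.~Nissim, and U.~Stemmer. Characterizing the sample complexity of private learners. arXiv:1402.2224, 2014. Preliminary version in {\em ITCS}, 2013.

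\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. {\em J. ACM}, 36(4), 1989.

\bibitem{CFZ} D.~Conlon, J.~Fox, and Y.~Zhao. A relative Szemer\'edi theorem. {\em Geom. Funct. Anal.}, 25, 2015.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In {\em TCC}, 2006.

\bibitem{FX} V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. {\em SIAM J. Comput.}, 44(6), 2015. arXiv:1402.6278.

\bibitem{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. {\em Combinatorica}, 19(2), 1999.

\bibitem{GGKM} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In {\em STOC}, 2021.

\bibitem{GL} O.~Goldreich and L.~A. Levin. A hard-core predicate for all one-way functions. In {\em STOC}, 1989.

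\bibitem{GT} B.~Green and T.~Tao. The primes contain arbitrarily long arithmetic progressions. {\em Ann. of Math.}, 167(2), 2008.

\bibitem{HW} D.~Haussler and E.~Welzl. $\epsilon$-nets and simplex range queries. {\em Discrete Comput. Geom.}, 2, 1987.

\bibitem{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? {\em SIAM J. Comput.}, 40(3), 2011.

\bibitem{Lit} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. {\em Mach. Learn.}, 2, 1988.

\bibitem{Lyu} X.~Lyu. Private learning of Littlestone classes, revisited. arXiv preprint, 2025.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In {\em FOCS}, 2007.

\bibitem{MY} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

\bibitem{ST} U.~Stemmer and E.~Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.

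\bibitem{VV} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. {\em Theoret. Comput. Sci.}, 47, 1986.

\bibitem{VC} V.~N. Vapnik and A.~Y. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. {\em Theory Probab. Appl.}, 16(2), 1971.

\end{thebibliography}

\end{document}
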